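# Learning Representations for Offline Policy Optimization without Completeness or Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization when the data cover one unknown representation $\phi^\star$ in a candidate class $\Phi$. Outside low-rank MDPs, known guarantees need more: coverage of the state space itself (concentrability), often with Bellman completeness and an auxiliary function class, or coverage conditions on the wrong candidates as well. In this work, we remove these requirements. We assume that $\phi^\star$ linearly realizes the Q-functions of softmax policies built from two representations, and that the data are i.i.d. transitions from a known randomized behavior policy. We then learn an $\epsilon$-optimal policy from $\tilde O((d+\log|\Phi|)/\epsilon^2)$ transitions, up to factors polynomial in the horizon, the action overlap and the feature coverage of $\phi^\star$. The guarantee tolerates partial coverage and misspecification. It rests on a conservation law: along the entropy regularization path, the space of Bellman residuals does not move. The same law shows that a realizable representation that is Bellman complete for one policy supports polynomial-time control from any data with feature coverage. Finally, we show that completeness cannot replace our assumption. Choosing between two well-covered representations, one of them complete, can take exponentially many samples.

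## 1. Introduction

One reason to learn a representation in offline Reinforcement Learning (RL) is coverage. A dataset will rarely cover the raw states that a good policy visits, but it may well cover a few features of those states. It is natural to hope that covering the right features is enough, even when we do not know which features they are.

Lower bounds show that realizability and feature coverage are not enough for arbitrary data, even when the features are given (Wang et al., 2021; Amortila et al., 2020). Chang et al. (2022) therefore proposed BCRL, which searches a class $\Phi$ for a representation that is Bellman complete and has a well-conditioned covariance matrix. They proved a polynomial bound for policy evaluation and left policy optimization to future work.

Their bound has two ingredients besides the existence of a good representation. Under stochastic transitions, it needs an auxiliary class containing the expected next feature of *every* candidate. It also scales with the concentrability coefficient $\|\mathrm d d^{\pi}/\mathrm d\nu\|_\infty$, so the data must cover the raw states after all.

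In this paper, we give a guarantee for policy optimization that uses neither ingredient and does not assume completeness. Write $H=1/(1-\gamma)$. Suppose that the data are transitions from the occupancy measure of a known policy that plays each action with probability at least $1/\omega$. Suppose that some $\phi^\star\in\Phi$ has covariance at least $\beta I$, and realizes the Q-function of every softmax policy whose logits are linear in $\phi^\star$ and one other candidate. Our main result (Theorem 4.4 and Corollary 4.5) is that $N$ transitions yield a policy with suboptimality

$$\tilde O\left(H^4\sqrt{\frac{\omega\,(d+\log|\Phi|)}{\beta N}}\right).$$

The realizability assumption holds in every low-rank MDP, and more generally whenever all policies have Q-functions linear in $\phi^\star$.

The proof follows the KL-regularized optimal policy as the regularization weakens. We show that the Bellman residuals of linear functions span the same space at every point of this path (Theorem 3.2). The path starts at the behavior policy, whose residuals can be tested on-policy. Hence the residuals of near-optimal policies can be tested too.

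Two further results describe what completeness contributes. For a given representation that realizes its own softmax policies, completeness for a *single* policy is enough for efficient control (Theorem 3.4). With two candidate representations, the same conditions leave the problem exponentially hard (Theorem 5.1).

### 1.1 Related Work

**Representation Learning in Offline RL:** Chang et al. (2022) is our starting point. Hao et al. (2021) study sparse linear MDPs, with coverage of every candidate feature subset. Uehara and Sun (2022) need only coverage of the true features and action overlap, as we do, but they assume a low-rank MDP and a realizable model class. Modi et al. (2024) learn features without a model class, again in low-rank MDPs. Lee et al. (2022) show that selection among non-nested classes can fail even when one class is complete. We know of no earlier bound of order $\log|\Phi|$, outside low-rank models, whose only requirement on state coverage concerns the unknown true features.

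**Offline RL without Bellman Completeness:**

**On the negative side**, Wang et al. (2021) and Foster et al. (2022) prove lower bounds under realizability for all policies. In those instances the data do not follow the full occupancy measure of a policy. The lower bounds for policy-induced data in Wang et al. (2021) and Jia et al. (2024) use weaker realizability.

**On the positive side**, Tkachuk et al. (2024, 2025) and Zheng (2026) build on the state-skipping technique of Weisz et al. (2023). They assume known features, complete trajectories and realizability for all policies. Zheng (2026) is the closest, since one variant of that result needs only covariance coverage. We learn the features, use single transitions, and need realizability only for a parametric family of policies. Unlike Tkachuk et al. (2024) and Zheng (2026), we need to know the behavior policy. Xie and Jiang (2021) assume a strong form of concentrability. Zhan et al. (2022) and Uehara et al. (2023) assume a class that realizes a dual variable. Van der Laan and Kallus (2025) combine temperature annealing with occupancy reweighting.

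**Borrowed Techniques:** Our algorithm uses pessimism over a version space (Xie et al., 2021) defined by test functions (Zanette and Wainwright, 2022). Tests built from pairs of candidates appear in Xie and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026). We use the on-policy contraction of Tsitsiklis and Van Roy (1997) and the inverse soft Bellman operator of Garg et al. (2021). It is known that natural policy gradient flow traces the regularization path (Müller and Cayci, 2024). Our conservation law comes from differentiating that flow with respect to its starting point.

## 2. Preliminaries

We consider a discounted MDP $\langle\mathcal S,\mathcal A,\gamma,P,r,d_0\rangle$ with $|r|\le1$, and set $H=1/(1-\gamma)$. The state and action spaces may be infinite, and all functions are bounded and measurable. For a policy $\pi$ and a start distribution $p$, let $V_p^\pi=\mathbb E_{s\sim p}V^\pi(s)$, and let $d_p^\pi$ be the normalized discounted state-action occupancy.

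The dataset $\mathcal D$ has $N$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\nu$, $r=r(s,a)$ and $s'\sim P(s,a)$. We write $\nu_{\mathcal S}$ for the state marginal of $\nu$, and $\mathbb E_{\mathcal D}$ for the empirical mean.

A representation is a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. Its span is $\mathcal F_\phi=\{w^\top\phi:w\in\mathbb R^d\}$, and its covariance is $\Sigma(\phi)=\mathbb E_\nu\phi\phi^\top$. The class $\Phi$ is finite.

Let $(\pi f)(s)=\mathbb E_{a\sim\pi(s)}f(s,a)$ and $(Pv)(s,a)=\mathbb E_{s'\sim P(s,a)}v(s')$. Define

$$L_\pi f=f-\gamma P\pi f .$$

The Bellman residual of $f$ is $L_\pi f-r$, and $Q^\pi=L_\pi^{-1}r$. We call $\phi$ *linear Bellman complete for $\pi$* if $r+\gamma P\pi f\in\mathcal F_\phi$ for all $f\in\mathcal F_\phi$. Equivalently, $r\in\mathcal F_\phi$ and $L_\pi\mathcal F_\phi\subseteq\mathcal F_\phi$.

Fix a reference policy $\pi_0$. For a function $f$, define the softmax policy, the log-partition function and the soft residual by

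$$\pi_f(\mathrm da\mid s)\propto e^{f(s,a)}\pi_0(\mathrm da\mid s),\qquad \Lambda f=\log\pi_0e^{f},\qquad \mathcal Rf=f-\gamma P\Lambda f.$$

The map $\mathcal R$ is a bijection (Lemma A.1). The *regularization path* is

$$\ell_t=\mathcal R^{-1}(tr),\qquad \pi_t=\pi_{\ell_t},\qquad L_t=L_{\pi_t},\qquad t\ge0 .$$

It starts at $\pi_0$. The policy $\pi_t$ is optimal under a KL penalty of weight $1/t$ toward $\pi_0$. If $\pi_0(a\mid s)\ge1/\omega$ everywhere, then $V^\star-V^{\pi_t}\le H\log(\omega)/t$ at every state (Lemma A.2).

**Notation.** We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$. The distance $\operatorname{dist}(f,\mathcal U)$ from a function to a subspace is always in the supremum norm. The symbol $\lesssim$ hides absolute constants.

## 3. Conservation of Bellman Residuals

Before learning a representation, we study a given one. In this section $\pi_0$ is any policy, and it need not be related to $\nu$.

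**Definition 3.1 (Softmax realizability).** Let $\mathcal U\subseteq\mathcal U'$ be finite-dimensional spaces of functions. We say that $\mathcal U$ *$\eta$-realizes* $\mathcal U'$ if $\operatorname{dist}(Q^{\pi_f},\mathcal U)\le\eta$ for every $f\in\mathcal U'$.

For $\mathcal U=\mathcal U'=\mathcal F_\phi$, this says that log-linear policies have nearly linear Q-functions. Conditions of this kind are standard in the analysis of natural policy gradient (Agarwal et al., 2021).

**Theorem 3.2 (Conservation law).** *Suppose $\mathcal U$ $\eta$-realizes $\mathcal U'$, and let $Z_t=L_0^{-1}L_t$. For every $t\ge0$ and $g\in\mathcal U'$,*

$$\operatorname{dist}(\ell_t,\mathcal U)\le2H\eta t,\qquad \operatorname{dist}(Z_tg-g,\ \mathcal U)\le9H^{5/2}\sqrt{\eta t}\,\|g\|_\infty .$$

*In particular, if $\eta=0$, then $L_t\,\mathcal U'=L_0\,\mathcal U'$ and $L_t\,\mathcal U=L_0\,\mathcal U$ for all $t\geq 0$.*

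*Proof Sketch.* Take $\eta=0$ and set $\Psi_tf=\mathcal R^{-1}(\mathcal Rf+tr)$. The derivative of $\mathcal R$ at $f$ is $L_{\pi_f}$, so the flow $\Psi_t$ has velocity $Q^{\pi_f}$ at $f$. It therefore moves points of $\mathcal U'$ only in directions from $\mathcal U$. Differentiating $\mathcal R\Psi_tf=\mathcal Rf+tr$ at $f=0$ gives $L_t\,D\Psi_t(0)=L_0$, and $D\Psi_t(0)-I$ maps $\mathcal U'$ into $\mathcal U$. The full proof is in Appendix B.1. ∎

Completeness asks that the residual space $L_\pi\mathcal F_\phi$ equal $\mathcal F_\phi$. Realizability does not give this. It does force the residual space to stay fixed along the path, with the following immediate consequence.

**Corollary 3.3.** *If $\mathcal F_\phi$ $0$-realizes itself and $\phi$ is linear Bellman complete for $\pi_0$, then $\phi$ is linear Bellman complete for every $\pi_t$.*

Completeness for one policy is the property that BCRL trains for. We now show that it carries over to control, using the natural actor-critic method (Peters and Schaal, 2008) on a fixed dataset.

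> **Algorithm 1: Offline natural actor-critic**
>
> 1. **Input:** $\pi_0$, $\phi$, $\mathcal D$, step size $\alpha$, number of steps $K$. Set $f_0=0$.
> 2. For $k=0,\dots,K-1$: solve $\mathbb E_{\mathcal D}\big[\phi(s,a)\big(\phi(s,a)-\gamma(\pi_{f_k}\phi)(s')\big)^\top\big]w_k=\mathbb E_{\mathcal D}[\phi(s,a)r]$, and set $f_{k+1}=f_k+\alpha w_k^\top\phi$.
> 3. Return $\pi_{f_K}$.

**Theorem 3.4 (Completeness for one policy suffices).** *Under the hypotheses of Corollary 3.3, let $\pi_0\ge1/\omega$, and let $\nu$ be any distribution with $\Sigma(\phi)\succeq\beta I$. For $\epsilon\in(0,1]$, put $t=H(1+\log\omega)/\epsilon$, $K=\lceil16H^4t^2/\beta\rceil$ and $\alpha=t/K$. There is an absolute constant $C$ such that, if*

$$N\ge C\,\frac{H^8t^2}{\beta^5}\big(d\log(2HtN)+\log(2/\delta)\big),$$

*then with probability at least $1-\delta$ the output of Algorithm 1 is $\epsilon$-optimal at every state.*

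The proof is in Appendix B.2.

## 4. Representation Learning

We now let the representation be unknown and drop completeness.

**Assumption 4.1 (Logged data).** The behavior policy is the known policy $\pi_0$, and $\nu=d_{d_0}^{\pi_0}$.

**Assumption 4.2 (Pairwise softmax realizability).** For a known $\eta\in[0,1]$, there is $\phi^\star\in\Phi$ such that $\mathcal F_\star:=\mathcal F_{\phi^\star}$ $\eta$-realizes $\mathcal F_\star+\mathcal F_\phi$ for every $\phi\in\Phi$.

**Remark 4.3.** Assumption 4.2 holds for any class containing a representation that realizes all Q-functions. It implies neither completeness nor concentrability:

- Add a shaping term $\psi-\gamma P\psi$ to the reward, append $\psi(s)$ to the features, and rescale. The assumption survives, although the reward need not be linear any more.
- Append the history of actions to the state, and add an arbitrary bounded function of the enlarged state to each $\phi\ne\phi^\star$. The softmax policies are unchanged, so the assumption and the coverage of $\phi^\star$ survive. Concentrability can now be infinite.

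### 4.1 Algorithm

For a family of subspaces, write $[\,\cdot\,]_B$ for the functions in their union with supremum norm at most $B$. We use the following logits, critics and test functions:

$$\mathcal L=[\mathcal F_\phi:\phi\in\Phi]_{3HN},\qquad \mathcal Q=[\mathcal F_\phi:\phi\in\Phi]_{2H},\qquad \mathcal W=[\mathcal F_\phi+\mathcal F_{\phi'}:\phi,\phi'\in\Phi]_{9H^2}.$$

The loss of a critic $f$ for a policy $\pi$ is

$$\widehat{\mathcal E}(\pi,f)=\max_{h\in\mathcal W}\ \mathbb E_{\mathcal D}\Big[h(s,a)\big(f(s,a)-r-\gamma(\pi f)(s')\big)-\frac{h(s,a)^2}{8H}\Big].$$

The next state enters linearly, so there is no double sampling issue. Let

$$\iota=d\log(2HN)+\log(2|\Phi|/\delta),\qquad \tau=c_0H^3\iota/N+16H\eta^2,$$

where $c_0$ is the absolute constant of Lemma C.1.

The algorithm optimizes for a start distribution $p\le H\nu_{\mathcal S}$, given through the empirical distribution $\hat p$ of $N$ i.i.d. draws. Both $p=d_0$ and $p=\nu_{\mathcal S}$ qualify. For the latter, the states in $\mathcal D$ can serve as the draws.

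> **Algorithm 2: Pessimistic representation learning with pairwise tests**
>
> 1. **Input:** $\Phi$, $\pi_0$, $\mathcal D$, $\hat p$.
> 2. For a policy $\pi$, let $\hat v(\pi)=\min\{\mathbb E_{\hat p}[\pi f]:f\in\mathcal Q,\ \widehat{\mathcal E}(\pi,f)\le\tau\}$. If no critic is feasible, let $\hat v(\pi)=-\infty$.
> 3. Choose $\hat\ell=\hat\theta^\top\hat\phi\in\mathcal L$ that maximizes $\hat v(\pi_\ell)$ to within $1/N$.
> 4. Return $\hat\phi$ and $\hat\pi=\pi_{\hat\ell}$.

### 4.2 Sample Complexity Analysis

Two coefficients describe how well the data cover $\pi_t$. The algorithm needs neither of them.

The *relative condition number* $\kappa_t$ is the least number in $[1,\infty]$ such that

$$\mathbb E_{s\sim d_p^{\pi_t},\ a\sim\frac12(\pi_t+\pi_0)(s)}\big[\phi^\star\phi^{\star\top}\big]\preceq\kappa_t\,\Sigma(\phi^\star).$$

It involves only the true representation. If $\Sigma(\phi^\star)\succeq\beta I$, then $\kappa_t\le1/\beta$.

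The *action overlap* $\omega_t$ is the least number in $[1,\infty]$ such that

$$\|\pi_th\|_{\nu_{\mathcal S}}^2\le\omega_t\|h\|_\nu^2\qquad\text{for all }\phi\in\Phi,\ h\in\mathcal F_\star+\mathcal F_\phi .$$

It concerns a single change of action at the logged states. If $\pi_0\ge1/\omega$, then $\omega_t\le\omega$ by Jensen's inequality. Continuous actions are also allowed. For example, if each candidate has the form $E_\phi(s)\psi(a)$ with $\|\psi\|_2\le1$ and $\mathbb E_{\pi_0(s)}\psi\psi^\top\succeq I/\omega$, then again $\omega_t\le\omega$.

**Theorem 4.4 (Main result).** *Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $t\in[1,N]$ simultaneously,*

$$V_p^{\pi_t}-V_p^{\hat\pi}\ \lesssim\ \sqrt{\omega_t\kappa_t}\left(H^4\sqrt{\frac{\iota}{N}}+H^{13/2}\sqrt{\eta t}\right).$$

*Proof Sketch.* Take $\eta=0$. The true critic is always feasible, so $\hat v$ is a lower confidence bound. We must show that it is tight at $\pi_t$.

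Let $f\in\mathcal F_\phi$ be feasible for $\pi_t$, with error $g=f-Q^{\pi_t}$. By Theorem 3.2, its residual $L_tg$ equals $L_0h$ for some $h\in g+\mathcal F_\star$. This $h$ is one of our test functions, and $L_0$ is positive definite on logged data. Hence $\|h\|_\nu$ is small.

It remains to control $y=g-h$. This function lies in $\mathcal F_\star$ even when $\phi$ is a wrong representation. A second use of Theorem 3.2 gives $L_ty=L_0z$ for some $z\in\mathcal F_\star$ with small $\|z\|_\nu$. So the only function that must be transferred to the occupancy of $\pi_t$ is linear in $\phi^\star$, and feature coverage suffices. The full proof is in Appendix C. ∎

Under full feature coverage we obtain global optimality. We also obtain a guarantee at every state-action pair, including pairs outside the support of the data.

**Corollary 4.5.** *Suppose in addition that $\eta=0$, $\Sigma(\phi^\star)\succeq\beta I$ and $\pi_0\ge1/\omega$. With probability at least $1-\delta$,*

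$$V_p^\star-V_p^{\hat\pi}\lesssim\epsilon_N:=H^4\sqrt{\frac{\omega\big(d\log(2HN)+\log(2|\Phi|/\delta)\big)}{\beta N}} .$$

*If $p=\nu_{\mathcal S}$, then also $\|Q^\star-Q^{\hat\pi}\|_\infty\lesssim\epsilon_N/\beta$.*

For $\eta>0$, taking $t=\min\{N,\eta^{-1/3}\}$ adds $O(H^{13/2}\sqrt{\omega/\beta}\,\eta^{1/3})$ to the first bound. Thus misspecification is not amplified exponentially in the horizon.

**Comparison to BCRL.** Corollary 4.5 has the same data format, the same eigenvalue condition on a single $\phi^\star$, and the same $N^{-1/2}$ rate as the end-to-end theorem of Chang et al. (2022). It solves policy optimization, and it has no auxiliary class and no concentrability coefficient. In exchange it needs logged data with action overlap, and realizability for many policies in place of completeness for one. Neither representational assumption implies the other.

## 5. A Lower Bound for Complete Representations

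Assumption 4.2 involves policies built from wrong candidates. One might hope to replace this part by completeness of $\phi^\star$, as in Theorem 3.4. This is impossible.

**Theorem 5.1.** *For every $H\ge4$, there are MDPs $M_+,M_-$ with the same known deterministic transitions and four actions, and representations $\phi_+,\phi_-$ of dimension four, with the following properties. The behavior policy $\pi_0$ is uniform, $\nu=d^{\pi_0}_{d_0}$, and $\Sigma(\phi_+)=\Sigma(\phi_-)=I/4$. In $M_i$, the space $\mathcal F_{\phi_i}$ $0$-realizes itself, and $\phi_i$ is complete for each of its softmax policies and for the optimality operator. Yet every algorithm with $N\le\frac12e^{H/32}$ samples has*

$$\mathbb E\big[V^\star_{d_0}-V^{\hat\pi}_{d_0}\big]\ge H/128$$

*in one of the two MDPs.*

The proof is in Appendix D. Since the transitions are known, double sampling plays no role. Since both candidates are perfectly conditioned, a coverage regularizer cannot help.

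## 6. Conclusion

We showed that a representation for offline control can be learned from logged transitions using only realizability, action overlap and coverage of the true features. The key fact is that Bellman residuals span a fixed space along the regularization path. Completeness for one policy is inherited along this path, but completeness alone does not make an unknown representation learnable.

Algorithm 2 is a statistical result, and we do not know an efficient implementation for general $\Phi$. We have not optimized the powers of $H$ or the dependence on $\eta$. Unknown behavior policies, and evaluation of policies off the path, are left open.

---

# Appendices

## A. Technical Lemmas

We use two standard facts without further comment. In the supremum norm, $\|L_\pi\|\le2$ and $\|L_\pi^{-1}\|\le H$. A ball of radius $B$ in any $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2B/\varepsilon)^k$.

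**Lemma A.1.** *The map $\mathcal R$ is a bijection on bounded functions, and $\mathcal R0=0$. For all $f,f',g$:*

1. $H^{-1}\|f-f'\|_\infty\le\|\mathcal Rf-\mathcal Rf'\|_\infty\le2\|f-f'\|_\infty$.
2. $\|\mathcal R(f+g)-\mathcal Rf-L_{\pi_f}g\|_\infty\le\frac12\|g\|_\infty^2$.
3. $\|\pi_fg-\pi_{f'}g\|_\infty\le\|f-f'\|_\infty\|g\|_\infty$.

*Proof.* The map $\Lambda$ is 1-Lipschitz in the supremum norm, and $\Lambda0=0$. This gives part 1 and $\mathcal R0=0$. For every $u$, the map $f\mapsto u+\gamma P\Lambda f$ is a contraction, so $\mathcal Rf=u$ has a unique solution.

For part 2, note that $\Lambda(f+g)-\Lambda f=\log\pi_fe^g$. By Jensen's inequality and Hoeffding's lemma, this lies between $\pi_fg$ and $\pi_fg+\frac12\|g\|_\infty^2$.

For part 3, the derivative of $\pi_{f+x(f'-f)}g$ in $x$ is a covariance of $g$ and $f'-f$. Its absolute value is at most $\|f-f'\|_\infty\|g\|_\infty$. ∎

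**Lemma A.2 (Regularization bias).** *Suppose $\pi_0\ge1/\omega$, $t>0$ and $\|\mathcal R\ell-tr\|_\infty\le\Delta$. Then $V^\star-V^{\pi_\ell}\le H(\log\omega+2\Delta)/t$ at every state.*

*Proof.* Put $r'=\mathcal R\ell/t$ and $v=\Lambda\ell/t$, so that $\ell/t=r'+\gamma Pv$. By the Gibbs variational principle, every policy $\pi$ satisfies

$$v\ge\pi(r'+\gamma Pv)-\mathrm{KL}(\pi\|\pi_0)/t,$$

with equality for $\pi=\pi_\ell$. The divergence lies in $[0,\log\omega]$. Iterating both relations shows that, under the reward $r'$,

$$V^\pi-H\log(\omega)/t\le v\le V^{\pi_\ell}.$$

Replacing $r'$ by $r$ changes each value by at most $H\Delta/t$. ∎

**Lemma A.3 (On-policy positivity).** *Under Assumption 4.1, $\|\gamma Pv\|_\nu\le\sqrt\gamma\,\|v\|_{\nu_{\mathcal S}}$ for all $v$. For all $h$,*

$$\langle h,L_0h\rangle_\nu\ge\frac{\|h\|_\nu^2}{2H},\qquad \|L_0^{-1}h\|_\nu\le2H\|h\|_\nu .$$

*Proof.* The flow equation $\nu_{\mathcal S}=(1-\gamma)d_0+\gamma\nu P$ gives $\gamma\nu P\le\nu_{\mathcal S}$. Together with Jensen's inequality, this proves the first claim. It follows that $\|\gamma P\pi_0h\|_\nu\le\sqrt\gamma\|h\|_\nu$. Both remaining claims then follow from $1-\sqrt\gamma\ge1/(2H)$. ∎

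## B. Proofs for the Conservation Law

### B.1 Proof of Theorem 3.2

For $t\in\mathbb R$, let $\Psi_tf=\mathcal R^{-1}(\mathcal Rf+tr)$. By Lemma A.1, $\Psi_t$ is $2H$-Lipschitz, and $\ell_t=\Psi_t0$.

**Step 1: the flow moves along $\mathcal U$.** We claim that

$$\operatorname{dist}(\Psi_tf-f,\ \mathcal U)\le2H\eta|t|\qquad\text{for all }f\in\mathcal U',\ t\in\mathbb R.\tag{1}$$

Fix $n$, and set $f_0=f$. Given $f_k\in f+\mathcal U\subseteq\mathcal U'$, choose $q_k\in\mathcal U$ within $\eta$ of $Q^{\pi_{f_k}}$, and let $f_{k+1}=f_k+(t/n)q_k$. Then $\|L_{\pi_{f_k}}q_k-r\|_\infty\le2\eta$. Summing Lemma A.1(2) over $k$ gives

$$\|\mathcal Rf_n-\mathcal Rf-tr\|_\infty\le2\eta|t|+\frac{t^2(H+\eta)^2}{2n}.$$

By Lemma A.1(1), $\|f_n-\Psi_tf\|_\infty$ is at most $H$ times the right side. Since $f_n-f\in\mathcal U$, letting $n\to\infty$ proves (1). The case $f=0$ is the first claim of the theorem.

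**Step 2: perturb the endpoint and flow back.** Let $g\in\mathcal U'$ with $\|g\|_\infty=1$, and let $\xi>0$. Define $h=\Psi_{-t}(\ell_t+\xi g)$. Then

$$\mathcal Rh=\mathcal R(\ell_t+\xi g)-\mathcal R\ell_t .$$

Hence $\|h\|_\infty\le2H\xi$ by Lemma A.1(1). Applying Lemma A.1(2) at $0$ and at $\ell_t$ gives

$$\|L_0h-\xi L_tg\|_\infty\le\tfrac12(2H\xi)^2+\tfrac12\xi^2\le3H^2\xi^2 .$$

Therefore

$$\|h-\xi Z_tg\|_\infty\le3H^3\xi^2.\tag{2}$$

**Step 3: locate $h$.** Choose $\ell\in\mathcal U$ within $2H\eta t$ of $\ell_t$, and let $h'=\Psi_{-t}(\ell+\xi g)$. Then $\|h-h'\|_\infty\le4H^2\eta t$. Since $\ell+\xi g\in\mathcal U'$ and $\ell\in\mathcal U$, inequality (1) gives $\operatorname{dist}(h'-\xi g,\mathcal U)\le2H\eta t$. Combining these bounds with (2) and dividing by $\xi$,

$$\operatorname{dist}(Z_tg-g,\ \mathcal U)\le\frac{6H^2\eta t}{\xi}+3H^3\xi .$$

The infimum over $\xi>0$ is $2\sqrt{18H^5\eta t}\le9H^{5/2}\sqrt{\eta t}$.

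If $\eta=0$, the injective map $Z_t$ sends each of the finite-dimensional spaces $\mathcal U$ and $\mathcal U'$ into itself, hence onto itself. Applying $L_0$ proves the last claim. ∎

### B.2 Proof of Theorem 3.4

Let $A(\pi)=\mathbb E_\nu[\phi\,(L_\pi\phi)^\top]$ and $b=\mathbb E_\nu[\phi r]$. Let $\hat A(\pi)$ and $\hat b$ be their empirical versions from Algorithm 1. Put $\zeta=\beta/(16H^2t)$, so that $\alpha\le\zeta/H^2$. For $g=w^\top\phi$ we have

$$\sqrt\beta\,\|w\|_2\le\|g\|_\infty\le\|w\|_2 .$$

**Concentration.** For unit vectors $u,v$, each summand of $u^\top\hat A(\pi_f)v$ is bounded by 2. It is 1-Lipschitz in $f$ by Lemma A.1(3). Apply Hoeffding's inequality over $1/4$-nets for $u,v$ and a $1/N$-net of $[\mathcal F_\phi]_{2Ht}$, and treat $\hat b$ in the same way. For $C$ large enough, with probability at least $1-\delta$,

$$\|\hat A(\pi_f)-A(\pi_f)\|_2,\ \ \|\hat b-b\|_2\ \le\ \varepsilon:=\frac{\beta^{3/2}\zeta}{4H^2}\qquad\text{for all }f\in[\mathcal F_\phi]_{2Ht}.$$

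**Conditioning on the path.** Let $x\ge0$ and $g=w^\top\phi$. By Corollary 3.3, $L_xg=u^\top\phi$ for some $u$. Thus

$$\|A(\pi_x)w\|_2=\|\Sigma(\phi)u\|_2\ge\beta\|L_xg\|_\infty\ge\frac\beta H\|g\|_\infty.\tag{3}$$

**Induction.** Suppose $\|w_j^\top\phi-Q^{\pi_{f_j}}\|_\infty\le\zeta$ for all $j<k$, where $k\le K$. Then $\|w_j^\top\phi\|_\infty\le2H$, so $\|f_k\|_\infty\le2Ht$. Lemma A.1(2) gives

$$\|\mathcal Rf_k-k\alpha r\|_\infty\le k\alpha(2\zeta+2\alpha H^2)\le4t\zeta=\frac\beta{4H^2}.\tag{4}$$

Hence $\|f_k-\ell_{k\alpha}\|_\infty\le\beta/(4H)$. Write $\pi=\pi_{f_k}$. By (3) and Lemma A.1(3), for all $w$,

$$\|\hat A(\pi)w\|_2\ge\Big(\frac\beta H-\frac\beta{4H}-\frac\varepsilon{\sqrt\beta}\Big)\|w^\top\phi\|_\infty\ge\frac\beta{2H}\|w^\top\phi\|_\infty .$$

In particular, $\hat A(\pi)$ is invertible.

Write $Q^\pi=w_\pi^\top\phi$. Then $A(\pi)w_\pi=b$ and $\|w_\pi\|_2\le H/\sqrt\beta$, so $\|\hat A(\pi)(w_k-w_\pi)\|_2\le2H\varepsilon/\sqrt\beta$. It follows that

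$$\|w_k^\top\phi-Q^\pi\|_\infty\le4H^2\varepsilon/\beta^{3/2}=\zeta,$$

which closes the induction.

Finally, (4) at $k=K$ and Lemma A.2 bound the suboptimality by $H(\log\omega+\frac12)/t\le\epsilon$. ∎

## C. Proofs for Representation Learning

### C.1 Concentration

For $(\ell,f,h)\in\mathcal L\times\mathcal Q\times\mathcal W$, let

$$X_{\ell,f,h}=h(s,a)\big(f(s,a)-r-\gamma(\pi_\ell f)(s')\big)-\frac{h(s,a)^2}{8H}.$$

Its mean is $\langle h,L_{\pi_\ell}f-r\rangle_\nu-\|h\|_\nu^2/(8H)$.

**Lemma C.1.** *There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, for all $(\ell,f,h)\in\mathcal L\times\mathcal Q\times\mathcal W$,*

$$|\mathbb E_{\mathcal D}X_{\ell,f,h}-\mathbb EX_{\ell,f,h}|\le\frac{\|h\|_\nu^2}{16H}+\frac{c_0H^3\iota}N,\qquad |\mathbb E_{\hat p}[\pi_\ell f]-\mathbb E_p[\pi_\ell f]|\le c_0H\sqrt{\frac\iota N}.$$

*Proof.* We have $|X_{\ell,f,h}|\le7H|h(s,a)|\le63H^3$, and hence $\mathbb EX_{\ell,f,h}^2\le49H^2\|h\|_\nu^2$.

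Take $1/N$-nets of $\mathcal L$, $\mathcal Q$ and $\mathcal W$ in the supremum norm. Each class is a union of at most $|\Phi|^2$ balls of dimension at most $2d$. So the product of the nets has log-cardinality $O(\iota)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every deviation on the net is

$$O\big(H\|h\|_\nu\sqrt{\iota/N}+H^3\iota/N\big).$$

By the AM-GM inequality, this is at most $\|h\|_\nu^2/(16H)+O(H^3\iota/N)$.

By Lemma A.1(3), moving to the nearest net point changes $X_{\ell,f,h}$ by $O(H^3/N)$. It changes $\|h\|_\nu^2/H$ by $O(H/N)$. This proves the first bound. The second follows in the same way from Hoeffding's inequality, since $|\pi_\ell f|\le2H$. The two samples need not be independent of each other. ∎

### C.2 Proof of Theorem 4.4

We work on the event of Lemma C.1, which does not depend on $t$. Fix $t\in[1,N]$ with $\omega_t,\kappa_t<\infty$, and define

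$$\rho=H^{7/2}\sqrt{\eta t},\qquad \varepsilon=H^2\sqrt{\iota/N}+H\rho .$$

We must prove that $V_p^{\pi_t}-V_p^{\hat\pi}\lesssim H^2\sqrt{\omega_t\kappa_t}\,\varepsilon$. This is trivial if $36\rho>1$, since values lie in $[-H,H]$. So assume $36\rho\le1$. Then $\eta t\le1$, and therefore $\eta\le H^3\eta t\le\rho$.

**Step 1: pessimism is valid.** Let $\ell\in\mathcal L$. By Assumption 4.2, some $q\in\mathcal F_\star$ is within $\eta$ of $Q^{\pi_\ell}$. Then $q\in\mathcal Q$ and $\|L_{\pi_\ell}q-r\|_\infty\le2\eta$. For every $h\in\mathcal W$,

$$\mathbb E_{\mathcal D}X_{\ell,q,h}\le2\eta\|h\|_\nu-\frac{\|h\|_\nu^2}{16H}+\frac{c_0H^3\iota}N\le\tau .$$

So $q$ is feasible, and

$$\hat v(\pi_\ell)\le V_p^{\pi_\ell}+\eta+c_0H\sqrt{\iota/N}\qquad\text{for all }\ell\in\mathcal L.\tag{5}$$

**Step 2: the comparator and its test function.** By Theorem 3.2, some $\ell\in\mathcal F_\star$ is within $2H\eta t$ of $\ell_t$. Since $\|\ell_t\|_\infty\le Ht$, we have $\ell\in\mathcal L$. Write $\pi=\pi_\ell$, and let $q\in\mathcal F_\star$ be within $\eta$ of $Q^\pi$.

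Let $f\in\mathcal Q$ be any critic that is feasible for $\pi$, say $f\in\mathcal F_\phi$. Put $g=f-q$. Then $g\in\mathcal F_\star+\mathcal F_\phi$ and $\|g\|_\infty\le4H$. Theorem 3.2 provides $h$ with

$$h\in g+\mathcal F_\star,\qquad\|h-Z_tg\|_\infty\le36\rho.\tag{6}$$

Since $\|Z_tg\|_\infty\le8H^2$, we have $\|h\|_\infty\le9H^2$, so $h\in\mathcal W$. Moreover,

$$L_\pi f-r-L_0h=L_\pi(q-Q^\pi)+(L_\pi-L_t)g+L_0(Z_tg-h).$$

By Lemma A.1(3) and (6), the supremum norm of the right side is at most $2\eta+8H^2\eta t+72\rho\le82\rho$.

**Step 3: the test function is small on the data.** Feasibility of $f$ and Lemma C.1 give

$$\langle h,L_\pi f-r\rangle_\nu\le\frac{3\|h\|_\nu^2}{16H}+2\tau .$$

By Step 2 and Lemma A.3, the left side is at least $\|h\|_\nu^2/(2H)-82\rho\|h\|_\nu$. Solving the quadratic inequality gives

$$\|h\|_\nu\lesssim\sqrt{H\tau}+H\rho\lesssim\varepsilon.\tag{7}$$

Since $p\le H\nu_{\mathcal S}$, it follows that

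$$|\mathbb E_p[\pi_th]|\le\sqrt{H\omega_t}\,\|h\|_\nu\lesssim\sqrt{H\omega_t}\,\varepsilon.\tag{8}$$

**Step 4: the remainder lies in the true span.** Let $y=g-h$. By (6), $y\in\mathcal F_\star$, and $\|y\|_\infty\le13H^2$. Applying Theorem 3.2 to $y$ gives $z$ with

$$z\in\mathcal F_\star,\qquad\|z-Z_ty\|_\infty\le117H\rho.\tag{9}$$

We show that $z$ is small on the data. Since $h-Z_th=L_0^{-1}(L_0-L_t)h$, we have

$$Z_ty=(Z_tg-h)+L_0^{-1}\gamma P(\pi_th-\pi_0h).$$

The first term is bounded by (6). For the second, $\|\pi_th-\pi_0h\|_{\nu_{\mathcal S}}\le2\sqrt{\omega_t}\|h\|_\nu$, and we apply Lemma A.3. Together with (7) and (9), this yields

$$\|z\|_\nu\le117H\rho+36\rho+4H\sqrt{\omega_t}\,\|h\|_\nu\lesssim H\sqrt{\omega_t}\,\varepsilon.\tag{10}$$

**Step 5: change of measure.** Write $\mu=d_p^{\pi_t}$. The function $y$ is the Q-function of $\pi_t$ for the reward $L_ty=L_0Z_ty$. Hence $\mathbb E_p[\pi_ty]=H\,\mathbb E_\mu[L_0Z_ty]$.

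The flow equation for $\mu$ gives $\gamma\mu P\le\mu_{\mathcal S}$. Since $z\in\mathcal F_\star$, the definition of $\kappa_t$ gives

$$|\mathbb E_\mu[L_0z]|\le\mathbb E_{\mu_{\mathcal S}}\big[\pi_t|z|+\pi_0|z|\big]\le2\sqrt{\kappa_t}\,\|z\|_\nu .$$

With (9) and (10), we obtain

$$|\mathbb E_p[\pi_ty]|\le2H\sqrt{\kappa_t}\,\|z\|_\nu+234H^2\rho\lesssim H^2\sqrt{\omega_t\kappa_t}\,\varepsilon.\tag{11}$$

**Step 6: conclusion.** By Lemma A.1(3), $|\mathbb E_p[\pi g]-\mathbb E_p[\pi_tg]|\le8H^2\eta t\le8\rho$. By the same lemma and the performance difference lemma, $|V_p^\pi-V_p^{\pi_t}|\le2H^3\eta t\le2\rho$. Also $\mathbb E_p[\pi q]\ge V_p^\pi-\eta$. Since $f=q+g$ and $g=h+y$, inequalities (8) and (11) imply

$$\mathbb E_p[\pi f]\ge V_p^{\pi_t}-O\big(H^2\sqrt{\omega_t\kappa_t}\,\varepsilon\big).$$

This holds for every feasible $f$. By Lemma C.1, the same lower bound holds for $\hat v(\pi)$. Finally, $\hat v(\hat\pi)\ge\hat v(\pi)-1/N$, and (5) applied to $\hat\ell$ completes the proof. ∎

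### C.3 Proof of Corollary 4.5

Apply Theorem 4.4 with $t=N$, $\omega_t\le\omega$ and $\kappa_t\le1/\beta$. By Lemma A.2, $V^\star-V^{\pi_N}\le H\log(\omega)/N\lesssim\epsilon_N$. This proves the first claim.

For the second, Theorem 3.2 gives $\ell_t\in\mathcal F_\star$, so $Q^{\pi_t}\in\mathcal F_\star$ for all $t$. By Lemma A.2, $Q^{\pi_t}\to Q^\star$ uniformly. Hence $u=Q^\star-Q^{\hat\pi}$ is a nonnegative element of $\mathcal F_\star$. Since $u=\gamma P(V^\star-V^{\hat\pi})$ and $\gamma\nu P\le\nu_{\mathcal S}=p$, we have $\mathbb E_\nu u\le V_p^\star-V_p^{\hat\pi}$. By coverage,

$$\beta\|u\|_\infty^2\le\|u\|_\nu^2\le\|u\|_\infty\,\mathbb E_\nu u .$$

Thus $\|u\|_\infty\lesssim\epsilon_N/\beta$. ∎

## D. Proof of the Lower Bound

**Construction.** Let $m=\lfloor H/2\rfloor$. Then $m\ge H/4$ and $\gamma^m\ge1-m/H\ge1/2$.

The states are the pairs $(j,n)$ with $0\le n\le j<m$, together with two absorbing states, $\mathsf{low}$ and $\mathsf{high}$. The start state is $(0,0)$. An action is a pair $(u,b)\in\{\pm1\}\times\{0,1\}$. If $j<m-1$, it leads from $(j,n)$ to $(j+1,n+b)$. From $(m-1,n)$, it leads to $\mathsf{high}$ if $n+b\ge3m/4$, and to $\mathsf{low}$ otherwise.

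For $i\in\{\pm1\}$, let $x_i(\mathsf{high})=i$, and let $x_i(s)=1$ at every other state. Let $\phi_i(s,(u,b))$ be the one-hot encoding of $(u\,x_i(s),b)$. The reward in $M_i$ is

$$r_i=\tfrac12\big(b+\mathbf 1\{u\,x_i(s)=1\}\big).$$

In both MDPs, $V^\star=H$ at every state.

**Properties.** At each state, the four actions give the four possible encodings. Hence $\Sigma(\phi_i)=I/4$ under the uniform policy. For $f,f'\in\mathcal F_{\phi_i}$, both $\pi_{f'}f$ and $\max_af(\cdot,a)$ are constant in the state. So in $M_i$, every backup in question equals $r_i$ plus a constant, and so does every $Q^{\pi_{f'}}$. All such functions lie in $\mathcal F_{\phi_i}$.

**No policy is good in both MDPs.** Fix a policy. Its state-action trajectory has the same law in $M_+$ and $M_-$. On each trajectory, consider the loss $\sum_j\gamma^j(1-r_i(s_j,a_j))$, averaged over $i$.

- If the trajectory reaches $\mathsf{low}$, then more than $m/4$ of its first $m$ actions have $b=0$. The loss is at least $\gamma^mm/8\ge H/64$.
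- If it reaches $\mathsf{high}$, then every later choice of $u$ is wrong in one of the two MDPs. The averaged loss is at least $\gamma^mH/4\ge H/8$.

Thus every policy has suboptimality at least $H/64$, on average over $i$.

**The data do not distinguish the MDPs.** By Hoeffding's inequality, $\nu_{\mathcal S}(\mathsf{high})\le e^{-m/8}\le e^{-H/32}$. Couple the two datasets so that they share all triples $(s,a,s')$, and use the same internal randomness for the algorithm. The rewards differ only when $s=\mathsf{high}$.

If $N\le\frac12e^{H/32}$, the datasets coincide with probability at least $1/2$, and then so do the outputs. The expected suboptimality, averaged over $i$, is therefore at least $H/128$. This proves Theorem 5.1. ∎
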